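\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ME}{\mathscr{ME}_{\succeq}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\MVIP}{MVIP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating maximal elements of star-shaped convex preferences without completeness or transitivity:\\ A dimension-free normal cone algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

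\begin{document}
\maketitle

\begin{abstract}
We show that maximal elements can be approximated from normal cones alone, for preference relations that need not be complete, transitive, continuous or representable by a function. We assume two convexity properties. The strict upper contour sets are convex, and the relation is \emph{star-shaped}: if $y$ is strictly preferred to a mixture of $x$ and $y$, then it is strictly preferred to $x$. On a closed convex subset of a ball of radius $R$ in $\R^n$, a deterministic algorithm finds an $\varepsilon$-maximal element with $O((R/\varepsilon)^{10})$ queries to the normal cone, whatever the dimension. For continuous relations, its outputs approach the set of maximal elements as $\varepsilon\to0$. The associated Minty variational inequality may have no solution. Without star-shapedness, no deterministic method admits a dimension-free bound.

For upper semicontinuous relations with the same two properties, we also prove that the maximal elements of a compact convex set form a connected set, and we characterize uniqueness on $\R^n$ through the Minty variational inequality.
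\end{abstract}

\section{Introduction}

Neither completeness nor transitivity is needed for a preference relation to have a maximal element. On a compact convex set, continuity and convexity of the strict upper contour sets are enough \cite{Browder,Sonnenschein,Shafer}. More recently, this problem has been written as a Stampacchia variational inequality for the normal cones $N(x)$ to the strict upper contour sets \cite{MS,BCG}. One would like this reformulation to provide an algorithm as well as an existence proof.

Bueno, Cotrina and Garc\'ia \cite{BCG} took a step in that direction. They proved the convergence of an iteration $x_{k+1}=x_k-\theta_kx_k^*$ along normal vectors, assuming that the relation is compatible with an auxiliary function $f$. One of their conditions says that $x\succ y$ exactly when $f(x,0)>f(y,0)$, so the strict preference still comes from a utility function. They also characterized the uniqueness of maximal elements through the Minty variational inequality, for complete relations.

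The usual convergence proofs need a solution of that Minty inequality, that is, one point lying on the preferred side of every normal. This is so for quasiconvex minimization \cite{Kiwiel}, for pseudomonotone equilibrium problems \cite{YM}, and for the recent ellipsoid methods in \cite{AFSZ,SFJ}. For an incomplete relation such a point typically does not exist, because different normals point towards different maximal elements. Methods of vector optimization \cite{BelloCruz,GP} handle incompleteness by working with given criteria, which an intransitive relation does not have. Preference relations accessed through pairwise comparisons are studied in \cite{SX}. Once both axioms are dropped, general fixed point methods remain available, but their worst-case cost is exponential in the dimension \cite{HPV}.

Our aim is to show that both axioms can be replaced by a single convexity property. We call a relation star-shaped when
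\[
z\in[x,y]\ \text{ and }\ y\succ z\quad\Rightarrow\quad y\succ x.
\]
Every complete convex relation has this property. Unlike completeness, it passes to the unanimity relation of any family of agents, whether or not they are transitive. Our main result, Theorem~\ref{thm:main}, concerns star-shaped relations with convex strict upper contour sets. It finds an $\varepsilon$-maximal element of a closed convex set of radius $R$ with $O((R/\varepsilon)^{10})$ queries, each of which maximizes a linear function over the unit normals at one point. The constant is absolute: it involves neither the dimension nor any modulus of continuity. To our knowledge, no polynomial bound was available for this class.

The algorithm uses only a weak form of quasimonotonicity of $N$, which comes from the existence theory of vector variational inequalities \cite{DH,YY}. It therefore applies to those problems too, see Corollary~\ref{cor:vvi}. Its progress is measured by a regularized gap function instead of the distance to a solution. The earlier ideas on which it draws are listed in Remark~\ref{rem:credit}.

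Section~\ref{sec:prelim} introduces star-shaped relations and $\varepsilon$-maximal elements. In Section~\ref{sec:var} we study the normal cones of these relations, and the structure and uniqueness of their maximal elements. Section~\ref{sec:algo} contains the algorithm, its analysis and two lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\cB(x,r)$ for the closed Euclidean ball and $S$ for the unit sphere of $\R^n$. For a non-empty closed convex set $X$, we denote by $P_X$ the projection onto $X$ and by $d_X$ the distance to $X$.

Let $\succeq$ be a binary relation on $\R^n$, with asymmetric part $\succ$. We use the notation of \cite{BCG}:
\[
U(x):=\{y:y\succeq x\},\qquad U^s(x):=\{y:y\succ x\},\qquad L^s(x):=\{y:x\succ y\}.
\]
The relation is \emph{convex} if every $U(x)$ is convex, and \emph{convex$^s$} if every $U^s(x)$ is convex. It is \emph{upper semicontinuous} if every $L^s(x)$ is open, and \emph{continuous} if, in addition, every $U^s(x)$ is open. The set of \emph{maximal elements} of $X\subset\R^n$ is
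\[
\ME(X):=\{x\in X:U^s(x)\cap X=\emptyset\}.
\]

\begin{definition}
The relation $\succeq$ is \emph{star-shaped} if, for all $x,y\in\R^n$ and $z\in[x,y]$, $y\succ z$ implies $y\succ x$.
\end{definition}

Equivalently, each set $\R^n\setminus L^s(y)$ is star-shaped with respect to $y$. This is Debreu's weak convexity axiom \cite[Section~4.7]{Debreu}, applied to the relation ``not worse than''. Our results involve only $\succ$, and every asymmetric relation is its own asymmetric part. Hence, in examples, it is enough to specify $\succ$.

\begin{example}\label{ex:class}
The following relations are convex$^s$ and star-shaped.
\begin{enumerate}
\item Any complete, convex and convex$^s$ relation, because then $\R^n\setminus L^s(y)=U(y)$. This includes the lexicographic order. It also includes the nontransitive consumers given by $y\succeq x\Leftrightarrow k(y,x)\geq0$, where $k(y,x)=-k(x,y)$ and $k(\cdot,x)$ is quasiconcave, cf.~\cite{Shafer}.
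\item The relation $y\succ x\Leftrightarrow u(y)>u(x)+\eta$, with $u$ quasiconcave and $\eta\geq0$. Indeed, $z\in[x,y]$ and $u(z)<u(y)$ force $u(x)\leq u(z)$. The relations covered by the algorithm in \cite{BCG} have this form, with $u=f(\cdot,0)$ and $\eta=0$.
\item The unanimity relation $y\succ x\Leftrightarrow(y\succ_i x\text{ for all }i\in I)$ of any non-empty family of convex$^s$ and star-shaped relations, finite or not.
\end{enumerate}
\end{example}

We measure accuracy in purely ordinal terms.

\begin{definition}
Let $\varepsilon>0$. A point $x\in X$ is an \emph{$\varepsilon$-maximal element} of $X$ if there is no $y\in X$ such that
\[
y'\succ x'\quad\text{for all }x'\in\cB(x,\varepsilon)\text{ and all }y'\in\cB(y,\varepsilon).
\]
\end{definition}

For instance, let $y\succ x\Leftrightarrow k(y,x)>0$, with $k$ being $L$-Lipschitz in each variable. Then an $\varepsilon$-maximal element $x$ satisfies $k(y,x)\leq2L\varepsilon$ for all $y\in X$. In general, we have the following.

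\begin{proposition}\label{pro:limit}
Let $\succeq$ be continuous and convex$^s$, and let $X$ be closed. If $x_k$ is an $\varepsilon_k$-maximal element of $X$ and $\varepsilon_k\to0$, then every cluster point of $\{x_k\}$ belongs to $\ME(X)$.
\end{proposition}
\begin{proof}
Let $x$ be a cluster point and suppose that $y\succ x$ for some $y\in X$. Choose a simplex $\Delta\subset U^s(x)$, with vertices $v_0,\dots,v_n$, that contains $y$ in its interior. The set $V=\bigcap_iL^s(v_i)$ is a neighbourhood of $x$, and $\Delta\subset U^s(x')$ for each $x'\in V$. For some $k$ we have $\cB(x_k,\varepsilon_k)\subset V$ and $\cB(y,\varepsilon_k)\subset\Delta$, a contradiction.
\end{proof}

\section{A Variational Approach for Star-Shaped Relations}\label{sec:var}

We first identify the monotonicity property of the normal cones of a star-shaped relation. This is the only fact from this section that the algorithm needs. We then describe the set of maximal elements.

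\subsection{Normal Cones and Weak Quasimonotonicity}

The \emph{normal cone correspondence} of $\succeq$ is
\[
N(x):=\{x^*\in\R^n:\inner{x^*}{y-x}\leq0\text{ for all }y\in U^s(x)\}.
\]
In particular, $N(x)=\R^n$ when $U^s(x)=\emptyset$. The set $\MVIP(N,\R^n)$ of solutions of the \emph{Minty variational inequality} consists of the points $z$ such that $\inner{x^*}{z-x}\leq0$ for all $x\in\R^n$ and all $x^*\in N(x)$.

The next example displays the difficulties that an algorithm has to overcome.

\begin{example}\label{ex:two}
Fix $a\neq b$ in $\R^2$ and let
\[
y\succ x\quad\text{if, and only if,}\quad\det(x-a,y-a)>0\ \text{ and }\ \det(x-b,y-b)>0.
\]
This relation is continuous. It is convex$^s$ and star-shaped by items 1 and 3 of Example~\ref{ex:class}. The vertices of any triangle containing $[a,b]$ in its interior form a cycle of $\succ$, and $\ME(\R^2)=[a,b]$.

Write $\det(u,v)=\inner{u^\perp}{v}$. Both $-(x-a)^\perp$ and $-(x-b)^\perp$ belong to $N(x)$. The Minty inequality for the first family of normals forces $z=a$, and for the second it forces $z=b$. Thus it has no solution, even if it is imposed only at non-maximal points $x$. Moreover, the iteration $x_{k+1}=x_k-\theta_kx_k^*$ with normals from the first family increases $\|x_k-a\|$. It stays away from $[a,b]$ whenever $\|x_1-a\|>\|b-a\|$.
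\end{example}

The following notion is the scalar case of one used in \cite{DH}.

\begin{definition}
A correspondence $G:\R^n\tos\R^n$ is \emph{weakly quasimonotone} if, whenever $x^*\in G(x)$ and $\inner{x^*}{z-x}>0$, there exists $z^*\in G(z)$ such that $\inner{z^*}{z-x}\geq0$.
\end{definition}

Quasimonotonicity would require the last inequality for every $z^*\in G(z)$. Here the suitable $z^*$ depends on the point $x$ from which $z$ is reached.

\begin{proposition}\label{pro:wqm}
If $\succeq$ is convex$^s$ and star-shaped, then $G(x):=N(x)\cap S$ defines a non-empty valued and weakly quasimonotone correspondence.
\end{proposition}
\begin{proof}
The convex set $U^s(x)$ does not contain $x$, so $G(x)\neq\emptyset$ by the separation theorem. Let $x^*\in G(x)$ and $\inner{x^*}{z-x}>0$. If $U^s(z)=\emptyset$, take $z^*=x^*$. Otherwise, consider $y_s=z+s(z-x)$ for $s\geq0$. Since $\inner{x^*}{y_s-x}>0$, we have $y_s\notin U^s(x)$. Since $z\in[x,y_s]$, star-shapedness gives $y_s\notin U^s(z)$. Separating this ray from $U^s(z)$, we obtain $z^*\in S$ with
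\[
\inner{z^*}{u-z}\leq s\inner{z^*}{z-x}\quad\text{for all }u\in U^s(z)\text{ and }s\geq0.
\]
The choice $s=0$ shows that $z^*\in N(z)$, and letting $s\to\infty$ shows that $\inner{z^*}{z-x}\geq0$.
\end{proof}

\subsection{On the Structure and Uniqueness of Maximal Elements}

In this subsection $\succeq$ is upper semicontinuous, convex$^s$ and star-shaped, and $X$ is non-empty, closed and convex. For $x\in X$, put
\[
C(x):=\overline{\conv}\big(\{x\}\cup(U^s(x)\cap X)\big).
\]
Note that $C(x)=\{x\}$ when $x\in\ME(X)$.

The set $X\setminus\ME(X)$ is the union of the relatively open sets $L^s(y)\cap X$, $y\in X$. Hence $\ME(X)$ is closed. As in \cite{Browder}, a partition of unity subordinate to this cover gives a continuous map $g:X\setminus\ME(X)\to X$ with $g(z)\succ z$. By star-shapedness,
\begin{equation}\label{eq:segment}
x\in X,\quad z\in X\setminus\ME(X),\quad z\in[x,g(z)]\qquad\Rightarrow\qquad z\in C(x).
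\end{equation}

\begin{theorem}\label{thm:structure}
Let $\succeq$ be upper semicontinuous, convex$^s$ and star-shaped, and let $X$ be non-empty, compact and convex. Then $\ME(X)$ is connected and meets $C(x)$ for every $x\in X$.
\end{theorem}
\begin{proof}
Write $\ME(X)=M_1\cup M_2$ with $M_1,M_2$ closed, disjoint and possibly empty, and let $x_1,x_2\in X$. We claim that $M_i\cap C(x_i)\neq\emptyset$ for some $i$.

If not, there are continuous functions $\beta_1,\beta_2:X\to[0,1]$ with disjoint supports, such that $\beta_i=1$ on a neighbourhood of $M_i$ and $\beta_i=0$ on $C(x_i)$. The map
\[
z\mapsto\beta_1(z)x_1+\beta_2(z)x_2+\big(1-\beta_1(z)-\beta_2(z)\big)g(z),
\]
whose last term is taken to be zero on $\ME(X)$, is continuous from $X$ to $X$. By Brouwer's theorem it has a fixed point $z$. Since $g$ has no fixed points, $\beta_i(z)>0$ for exactly one $i$. Then either $z=x_i$, or $z\notin\ME(X)$ and $z\in[x_i,g(z)]$. In both cases $z\in C(x_i)$, by \eqref{eq:segment}. This contradicts $\beta_i(z)>0$ and proves the claim.

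Taking $M_2=\emptyset$ shows that $\ME(X)$ meets every $C(x)$. If both $M_1$ and $M_2$ were non-empty, the choice $x_1\in M_2$, $x_2\in M_1$ would contradict the claim.
\end{proof}

For the weak Pareto set of finitely many continuous quasiconcave criteria, connectedness is due to Warburton \cite{Warburton}. We now turn to uniqueness.

\begin{theorem}\label{thm:unique}
Let $\succeq$ be upper semicontinuous, convex$^s$ and star-shaped, with $\ME(\R^n)\neq\emptyset$. The following are equivalent:
\begin{enumerate}
\item $\ME(\R^n)$ has an isolated point;
\item $\ME(\R^n)$ is a singleton;
\item $\ME(\R^n)=\MVIP(N,\R^n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x$ is maximal then $N(x)=\R^n$, so every Minty solution equals $x$, as observed in \cite[Proposition~3.16]{BCG}. Thus item 3 implies item 2, which implies item 1. By the same observation, it remains to show that an isolated maximal element $\hat x$ is a Minty solution.

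Take $X=\R^n$ above, and suppose that $\hat x\notin C(x)$ for some $x$. Let $B$ be a closed ball centred at $\hat x$ which misses $C(x)$ and contains no other maximal element. For $p\in\{x,\hat x\}$, $z\in\partial B$ and $s\in[0,1]$, implication \eqref{eq:segment} gives $(1-s)g(z)+sp-z\neq0$. Hence the maps $z\mapsto\hat x-z$ and $z\mapsto x-z$, from $\partial B$ to $\R^n\setminus\{0\}$, are homotopic. The second is homotopic to a constant, because $x\notin B$, while the first is not. This contradiction shows that $\hat x\in C(x)$ for every $x$. Therefore $\inner{x^*}{\hat x-x}\leq0$ for all $x^*\in N(x)$.
\end{proof}

\begin{remark}
The equivalence of items 2 and 3 was proved for complete relations in \cite[Theorem~3.17]{BCG}, with no convexity or continuity. An example there shows that completeness cannot simply be omitted. Theorem~\ref{thm:unique} gives a class of incomplete relations for which the equivalence persists.
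\end{remark}

\section{A Dimension-Free Algorithm}\label{sec:algo}

This section has three parts. We describe the algorithm for a weakly quasimonotone correspondence, we analyse it and apply it to preferences, and we examine the role of the assumptions.

\subsection{The Algorithm}

Let $X\subset\cB(0,1)$ be non-empty, closed and convex, and let $0<\varepsilon\leq1$. Let $G:\R^n\tos S$ be non-empty valued and weakly quasimonotone. A \emph{query} consists of a point $z$ and a vector $v$. It returns some $z^*\in G(z)$ with $\inner{z^*}{v}\geq0$, and we only make it when such a vector exists. For $G=N\cap S$, one may return a maximizer of $\inner{\cdot}{v}$ over $N(z)\cap S$.

We fix the parameters
\[
\delta:=\frac{\varepsilon}{12},\qquad t:=\frac{\delta^2}{4},\qquad\mu:=\frac{t\delta^3}{16}.
\]
To take the constraint into account, put $Y:=\{z:d_X(z)\leq2\delta\}$ and
\[
\widetilde G(z):=\begin{cases}G(z),&z\in Y,\\ \{(z-P_Xz)/d_X(z)\},&z\notin Y.\end{cases}
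\]

\begin{lemma}\label{lem:ext}
The correspondence $\widetilde G$ is weakly quasimonotone. Moreover, if $z\notin Y$ and $z^*\in\widetilde G(z)$, then $\inner{z^*}{u-z}<-2\delta$ for all $u\in X$.
\end{lemma}
\begin{proof}
Outside $Y$, $\widetilde G$ is the gradient of the convex function $d_X$. Thus, for $z\notin Y$,
\begin{equation}\label{eq:grad}
\inner{z^*}{u-z}\leq d_X(u)-d_X(z)\quad\text{for all }u\in\R^n,
\end{equation}
which gives the second assertion. Now let $x^*\in\widetilde G(x)$ and $\inner{x^*}{z-x}>0$. If $x,z\in Y$, we use the hypothesis on $G$. In the remaining cases we have $z\notin Y$ and $d_X(z)>d_X(x)$. This is clear if $x\in Y$, and it follows from \eqref{eq:grad} at the point $x$ if $x\notin Y$. Then \eqref{eq:grad} with $u=x$ gives $\inner{z^*}{z-x}>0$.
\end{proof}

The algorithm keeps a \emph{centre} $c\in\R^n$ and a first-in, first-out queue of pairs $(x_j,x_j^*)$, $j\in Q$, with $x_j^*\in\widetilde G(x_j)$. Repetitions are allowed. These data define the functions
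\[
\ell_j(u):=\inner{x_j^*}{u-x_j}+\delta,\qquad
\Phi(u):=\|u\|^2-\frac12\|u-c\|^2+\mu\sum_{j\in Q}\ell_j(u).
\]
The Hessian of $\Phi$ is the identity. We denote its minimizer, called the \emph{target}, and its minimum value by
\begin{equation}\label{eq:target}
y:=-c-\mu\sum_{j\in Q}x_j^*,\qquad D:=\Phi(y).
\end{equation}
An \emph{operation} is an insertion, a deletion or a move, as described below. Both $y$ and $D$ are updated after every operation.

\begin{itemize}
\item[]\textbf{Initialization:} Set $c=0$ and $Q=\emptyset$, so that $y=0$ and $D=0$.
\item[]\textbf{Round} $k=0,1,2,\dots$\textbf{:} Call \emph{old} the pairs that are in the queue when the round begins.
\begin{enumerate}
\item[(a)] While old pairs remain, let $(x_p,x_p^*)$ be the first of them. If $\ell_p(y)\leq0$, delete it. Otherwise keep it, set
\[
z:=(1-t)x_p+t(y+\delta x_p^*),
\]
obtain $z^*\in\widetilde G(z)$ with $\inner{z^*}{z-x_p}\geq0$, and insert $(z,z^*)$ at the end of the queue. We call $p$ the \emph{parent} of the new pair.
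\item[(b)] While $\|y-c\|<\delta$, take any $c^*\in\widetilde G(c)$ and insert $(c,c^*)$ at the end of the queue.
\item[(c)] Move the centre to $(1-t)c+ty$.
\end{enumerate}
\item[]\textbf{Stopping test:} After every operation, stop if $D+\mu\delta|Q|>1$.
\item[]\textbf{Output:} The set $J:=\{j\in Q:x_j\in Y\}$, and $\hat x:=P_Xx_i$ for any $i\in J$.
\end{itemize}

The vector $z^*$ in step (a) exists by Lemma~\ref{lem:ext}, because $\inner{x_p^*}{z-x_p}=t\ell_p(y)>0$. We will see that $J\neq\emptyset$. Each insertion takes one projection onto $X$ and at most one query.

\begin{remark}\label{rem:credit}
The motivation is as follows. The number $D$ is a Lagrangian lower bound for the minimum of $\|u\|^2-\frac12\|u-c\|^2$ over the points $u$ that all stored normals accept, in the sense that $\ell_j(u)\leq0$. This objective is strongly convex in $u$, and it increases when $c$ moves towards $u$. By weak quasimonotonicity, an objection to a target can be raised again from a point closer to that target. Hence the normals can follow the centre at almost no cost in $D$. The order of the queue keeps their base points together.

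Several ingredients have precedents. Moving towards the solution of a strongly convex subproblem is the principle of Fukushima's gap function method \cite{Fukushima} for smooth strongly monotone maps. Changing one multiplier at a time goes back to Hildreth \cite{Hildreth}, and combining vectors from nearby points to Goldstein \cite{Goldstein}. Selecting a value of a correspondence by reference to an earlier value is used for one-sided Lipschitz inclusions \cite{DF,BR}. There, a quantitative inequality links the two values, whereas here only a sign is transmitted.
\end{remark}

\subsection{Complexity and Convergence Results}

Put $m:=2/(\mu\delta)=128\,\delta^{-6}$, and let $c_k$ be the centre at the beginning of round $k$. The first lemma bounds the work.

\begin{lemma}\label{lem:count}
The algorithm stops after at most $2200\,\delta^{-10}$ insertions. Before it stops, $|Q|\leq m$. Moreover, $\|c_k-c_{k-1}\|\leq\delta$ for every round $k\geq1$ that is started.
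\end{lemma}\begin{proof}
We have $\Phi(u)=D+\frac12\|u-y\|^2$. Every operation adds an affine function $\alpha$ to $\Phi$, and so it changes $D$ by
\begin{equation}\label{eq:change}
\alpha(y)-\tfrac12\|\nabla\alpha\|^2,
\end{equation}
where $y$ is the target before the operation. We examine the operations in turn.

For a deletion, $\alpha=-\mu\ell_p$ and $\alpha(y)\geq0$. For the insertion of a pair $j$, we have $\alpha=\mu\ell_j$, and again $\alpha(y)\geq0$. Indeed, in step (b), $\ell_j(y)\geq\delta-\|y-c\|>0$. In step (a), we have $y+\delta x_p^*-z=\frac{1-t}{t}(z-x_p)$, whence
\[
\ell_j(y)=\frac{1-t}{t}\inner{z^*}{z-x_p}+\delta\big(1-\inner{z^*}{x_p^*}\big)\geq0.
\]
Thus an insertion or a deletion lowers $D$ by at most $\mu^2/2$.

For a move from $c$ to $c'=c+t(y-c)$, we have $\alpha(u)=\frac12\|u-c\|^2-\frac12\|u-c'\|^2$. Here $\alpha(y)=(t-t^2/2)\|y-c\|^2$ and $\nabla\alpha=t(y-c)$. Since step (b) has ended, \eqref{eq:change} equals
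\begin{equation}\label{eq:gain}
t(1-t)\|y-c\|^2\geq\frac{t\delta^2}{2}.
\end{equation}

We now prove, by induction on the number of operations, that $D\geq-1$ at all times. Suppose that this has held so far and that the algorithm has not stopped. By the stopping test, $|Q|\leq m$ has held so far too. Only old pairs are deleted during a round. Therefore each round up to the present one, counting the next operation, contains at most $m$ deletions and at most $m+1$ insertions. Together, these lower $D$ by at most
\[
(2m+1)\frac{\mu^2}{2}\leq2m\mu^2=\frac{4\mu}{\delta}=\frac{t\delta^2}{4}.
\]
In view of \eqref{eq:gain}, $D\geq kt\delta^2/4$ at the beginning of round $k$, and $D\geq-t\delta^2/4\geq-1$ after the next operation. This completes the induction.

A round can only be started when $D\leq1$. Hence its index satisfies $k\leq4/(t\delta^2)=16\,\delta^{-4}$. The algorithm therefore stops, and the number of insertions is at most
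\[
(16\,\delta^{-4}+1)(m+1)\leq17\cdot129\,\delta^{-10}\leq2200\,\delta^{-10}.
\]
Finally, if round $k\geq1$ is started, then $D\in[-1,1]$ both before and after the preceding move. The left-hand side of \eqref{eq:gain} is then at most $2$, and
\[
\|c_k-c_{k-1}\|^2=t^2\|y-c_{k-1}\|^2\leq\frac{2t}{1-t}\leq4t=\delta^2.\qedhere
\]
\end{proof}

The target may oscillate widely within a round, so different pairs are sent in different directions. The next lemma shows that these differences do not accumulate.

\begin{lemma}\label{lem:cloud}
Every pair $(x_j,x_j^*)$ inserted in round $k$ satisfies $\|x_j-c_k\|\leq4\delta$.
\end{lemma}
\begin{proof}
For such a pair, let $s_j:=\mu\sum_ix_i^*$, where the sum runs over the pairs inserted in round $k$ before $j$. Define
\[
e_j:=x_j-c_k+ts_j.
\]
The sum has at most $m$ terms, so $t\|s_j\|\leq t\mu m\leq\delta$. It is therefore enough to prove that $\|e_j\|\leq3\delta$, which we do by induction on $k$.

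If $j$ is inserted in step (b), then $e_j=ts_j$ and the bound holds. This covers round $0$. Suppose now that $j$ is inserted in step (a) of round $k\geq1$. Its parent $p$ was inserted in round $k-1$. Let $\sigma$ be the value of $\mu\sum_{i\in Q}x_i^*$ at the end of round $k-1$, when the queue consists exactly of the pairs inserted in that round. By \eqref{eq:target} and step (c),
\begin{equation}\label{eq:centre}
c_k=(1-t)c_{k-1}+t(-c_{k-1}-\sigma).
\end{equation}
Just before $j$ is inserted, the queue consists of the pairs of round $k-1$ from $p$ onwards, followed by the pairs of round $k$ that precede $j$. The target at that moment is thus $-c_k-(\sigma-s_p)-s_j$, and
\begin{equation}\label{eq:child}
x_j=(1-t)x_p+t\big(-c_k-\sigma+s_p-s_j+\delta x_p^*\big).
\end{equation}
Subtract \eqref{eq:centre} from \eqref{eq:child}, and use $x_p-c_{k-1}=e_p-ts_p$. This gives
\[
e_j=(1-t)e_p+t\big(ts_p-(c_k-c_{k-1})+\delta x_p^*\big).
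\]
By Lemma~\ref{lem:count} and the bound on $ts_p$, each of the three terms in the last parenthesis has norm at most $\delta$. Since $\|e_p\|\leq3\delta$, we conclude that $\|e_j\|\leq3\delta$.
\end{proof}

The two lemmas yield an approximate solution of the Stampacchia variational inequality.

\begin{theorem}\label{thm:vi}
Let $G:\R^n\tos S$ be non-empty valued and weakly quasimonotone, let $X\subset\cB(0,1)$ be non-empty, closed and convex, and let $0<\varepsilon\leq1$. After at most $2200\,(12/\varepsilon)^{10}$ queries, the algorithm returns $\hat x\in X$ and a non-empty family of pairs $(x_j,x_j^*)_{j\in J}$ such that $x_j^*\in G(x_j)$, $\|x_j-\hat x\|\leq\varepsilon$ and
\begin{equation}\label{eq:certificate}
\frac{1}{|J|}\sum_{j\in J}\inner{x_j^*}{u-x_j}>-\varepsilon\quad\text{for all }u\in X.
\end{equation}
\end{theorem}
\begin{proof}
The number of queries is bounded by Lemma~\ref{lem:count}. When the algorithm stops, every $u\in X$ satisfies $\Phi(u)\geq D$ and $\|u\|\leq1$. Hence
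\[
\mu\sum_{j\in Q}\big(\inner{x_j^*}{u-x_j}+2\delta\big)
=\Phi(u)-\|u\|^2+\tfrac12\|u-c\|^2+\mu\delta|Q|
\geq D+\mu\delta|Q|-1>0.
\]
By Lemma~\ref{lem:ext}, the terms with $j\notin J$ are negative. So $J\neq\emptyset$ and the sum over $J$ is positive, which gives \eqref{eq:certificate}.

Suppose that the last operation belongs to round $k$. Every pair in the queue was inserted in round $k$ or $k-1$. By Lemmas~\ref{lem:count} and~\ref{lem:cloud}, all the points $x_j$, $j\in Q$, lie in $\cB(c_k,5\delta)$. Since $\|x_i-\hat x\|\leq2\delta$ for the index $i$ used in the output, we obtain $\|x_j-\hat x\|\leq12\delta=\varepsilon$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\succeq$ be a convex$^s$ and star-shaped relation on $\R^n$. Let $X$ be a non-empty closed convex subset of a given ball of radius $R$, and let $0<\varepsilon\leq R$.
\begin{enumerate}
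\item The algorithm, applied after rescaling, finds an $\varepsilon$-maximal element $\hat x_\varepsilon$ of $X$ with at most $K(R/\varepsilon)^{10}$ queries to $N\cap S$ and projections onto $X$, where $K$ is an absolute constant.
\item If $\succeq$ is also continuous, then the distance from $\hat x_\varepsilon$ to $\ME(X)$ tends to zero as $\varepsilon\to0$. In particular, $\hat x_\varepsilon$ converges to the maximal element of $X$ when there is only one.
\end{enumerate}
\end{theorem}
\begin{proof}
The assumptions are invariant under translations and dilations, so we may suppose that $X\subset\cB(0,1)$ and $R=1$. By Proposition~\ref{pro:wqm}, Theorem~\ref{thm:vi} applies to $G=N\cap S$. Assume that its output $\hat x$ is not $\varepsilon$-maximal. Then there is $u\in X$ such that $u+\varepsilon x_j^*\succ x_j$ for every $j\in J$. As $x_j^*\in N(x_j)\cap S$, this yields $\inner{x_j^*}{u-x_j}\leq-\varepsilon$ for every $j\in J$, contradicting \eqref{eq:certificate}. This proves item 1. Item 2 follows from Proposition~\ref{pro:limit} and the compactness of $X$.
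\end{proof}

\begin{remark}
The proof uses no fixed point theorem, and the algorithm never compares two alternatives. For a unanimity relation, it needs no access to the individual agents, and its number of queries does not depend on how many they are.
\end{remark}

We next apply Theorem~\ref{thm:vi} to vector variational inequalities. Let $F:\R^n\to\R^{r\times n}$, and let $W$ be the open negative orthant of $\R^r$. The \emph{weak vector variational inequality} asks for $x\in X$ such that $F(x)(u-x)\notin W$ for all $u\in X$. A customary pseudomonotonicity assumption in its existence theory \cite{YY} is
\begin{equation}\label{eq:vpm}
F(x)(z-x)\notin W\quad\Rightarrow\quad F(z)(z-x)\notin W,\qquad x,z\in\R^n.
\end{equation}
It concerns the rows of $F$ jointly, and not any fixed weighted sum of them. Let $G_F(x)$ be the set of normalized rows of $F(x)$ if no row vanishes, and let $G_F(x):=S$ otherwise.

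\begin{corollary}\label{cor:vvi}
Let $F$ satisfy \eqref{eq:vpm}, and let $X$ and $\varepsilon$ be as in Theorem~\ref{thm:vi}. The conclusion of that theorem holds for $G_F$, with $O(\varepsilon^{-10})$ evaluations of $F$, uniformly in $n$ and $r$. If $F$ is continuous, every cluster point of the outputs as $\varepsilon\to0$ solves the weak vector variational inequality.
\end{corollary}
\begin{proof}
We have $F(x)v\notin W$ exactly when $\inner{x^*}{v}\geq0$ for some $x^*\in G_F(x)$. So \eqref{eq:vpm} makes $G_F$ weakly quasimonotone, and a query costs one evaluation of $F$. Let $F$ be continuous, and suppose that $F(x)(u-x)\in W$ for some $u\in X$. Then there is $\gamma>0$ such that $\inner{z^*}{u-z}\leq-\gamma$ for all $z$ near $x$ and all $z^*\in G_F(z)$. By \eqref{eq:certificate}, $x$ is not a cluster point of the outputs.
\end{proof}

\subsection{On the Assumptions}

Convexity$^s$ cannot be removed, since existence itself would fail. Indeed, majority rule among three voters in the plane, each preferring points closer to a different vertex of a triangle, is continuous and star-shaped but has no maximal element.

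We now show that star-shapedness cannot be removed either, and that a dimension-free bound must grow polynomially in $1/\varepsilon$. The \emph{methods} considered below are deterministic. They may evaluate the whole cone $N(x)$ at points of their choice, and they return a point of $X=\cB(0,1)\subset\R^n$.

We use the following theorem of Benyamini and Sternfeld \cite{BS}: the closed unit ball of an infinite-dimensional normed space admits a Lipschitz self-map $h$ with $\inf_x\|h(x)-x\|>0$.

\begin{proposition}\label{pro:nostar}
There is an absolute constant $\varepsilon_0>0$ with the following property. Any method that returns an $\varepsilon_0$-maximal element of $X$ for every complete, continuous and convex$^s$ relation on $\R^n$ needs more than $n/2-1$ evaluations in the worst case.
\end{proposition}
\begin{proof}
Take such a map $h$ in an infinite-dimensional Hilbert space $H$, and compose it with the projection onto the unit ball. Then $h$ is $L$-Lipschitz on $H$, takes values in the unit ball, and satisfies $\|h(x)-x\|\geq\gamma>0$ on that ball. It has no fixed point.

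Consider a method that makes at most $n/2-1$ evaluations. We answer them while building a linear isometry $I$ from a growing subspace of $\R^n$ into $H$. When the method chooses a point $x$, extend $I$ so that its domain contains $x$, and then so that its range contains $h(Ix)$. Put $g(x):=I^{-1}h(Ix)$, and answer with the ray $\R_+(x-g(x))$. Treat the returned point $\hat x$ in the same way. Each point uses at most two new dimensions, so the construction fits in $\R^n$.

The map $g$ is $L$-Lipschitz on a finite set and takes values in $X$. By Kirszbraun's theorem, followed by $P_X$, it extends to an $L$-Lipschitz map $g:\R^n\to X$. Put $A(x):=x-g(x)$, $M:=L+1$ and
\[
\psi(x,y):=\inner{A(x)}{y-x}+M\|y-x\|^2.
\]
Since $A$ is $M$-Lipschitz, $\psi(x,y)+\psi(y,x)\geq0$. Hence $x\succeq y\Leftrightarrow\psi(x,y)\geq0$ defines a complete and continuous relation, for which $y\succ x\Leftrightarrow\psi(x,y)<0$. The set $U^s(x)$ is empty if $A(x)=0$. Otherwise it is an open ball with $x$ on its boundary, and $N(x)=\R_+A(x)$. So the relation is convex$^s$ and agrees with all our answers.

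The point $y=\hat x-A(\hat x)/(2M)$ lies in $[\hat x,g(\hat x)]\subset X$, and $\psi(\hat x,y)\leq-\gamma^2/(4M)$. On $\cB(0,2)\times\cB(0,2)$, the function $\psi$ has a Lipschitz constant that depends only on $M$. Thus $\hat x$ is not $\varepsilon_0$-maximal, for some $\varepsilon_0$ that depends only on $L$ and $\gamma$.
\end{proof}

The second bound is the classical argument of Nemirovski and Yudin \cite{NY}, adapted to our setting.

\begin{proposition}\label{pro:ny}
Let $k\geq1$ be an integer with $4k\varepsilon^2<1$ and $2k\leq n$. Any method that returns an $\varepsilon$-maximal element of $X$ for every relation with a concave utility function needs at least $k$ evaluations in the worst case.
\end{proposition}
\begin{proof}
Choose $\eta>0$ with $k^{-1/2}-k\eta>2\varepsilon$. Suppose that a method evaluates $N$ at $x_1,\dots,x_{k-1}$ and returns $x_k$. Once $x_i$ is known, choose a unit vector $a_i$ orthogonal to $x_1,\dots,x_i$ and to $a_1,\dots,a_{i-1}$. Let
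\[
u(x):=\min_{1\leq j\leq k}\big(\inner{a_j}{x}+j\eta\big).
\]
The terms with $j>i$ are inactive near $x_i$. For a concave utility, $N(x_i)$ depends only on the values of $u$ near $x_i$, so it can be reported before $a_{i+1}$ is chosen. Now $u(x_k)\leq k\eta$, whereas $y=k^{-1/2}\sum_ja_j\in X$ satisfies $u(y)\geq k^{-1/2}$. Since $u$ is $1$-Lipschitz, $x_k$ is not $\varepsilon$-maximal.
\end{proof}

\section{Conclusions}

For convex$^s$ and star-shaped relations, normal cones suffice to find an $\varepsilon$-maximal element of a compact convex set, with a number of queries that is polynomial in $R/\varepsilon$ and independent of the dimension. This class contains the relations covered by the algorithm in \cite{BCG}. It also contains relations that are incomplete and intransitive at once and whose Minty inequality has no solution. No deterministic bound of this kind holds under continuity and convexity$^s$ alone, the hypotheses of the existence theorem in \cite{BCG}. Under upper semicontinuity, the same two convexity properties give connectedness of the set of maximal elements of a compact convex set, and a Minty characterization of uniqueness on $\R^n$.

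Three questions remain open. The best dimension-free exponent lies between $2$ and $10$, and we do not claim that $10$ is sharp. We do not know whether a bound polynomial in $n$ and $\log(R/\varepsilon)$ is possible, as it is for Lipschitz maps with a Minty solution \cite{AFSZ}. Finally, when there are several maximal elements, we have proved convergence to their set but not to a single one of them.

\end{document}
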